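# A short convergence proof for score-based Gaussian variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian approximation to a posterior can be fitted by matching gradients of log densities on batches of samples. Chen, Nott and Tan (2025) proved that natural gradient descent on the resulting objective recovers a Gaussian target from any initialization, given an infinite batchsize and a constant stepsize below 1/4. Their argument encloses the precision matrix between two auxiliary matrices and tracks the ordered eigenvalues of all three. We give a proof of a few lines, in which one factorization of the precision error replaces this analysis. The same factorization gives convergence for constant stepsizes up to 2/5, and for any nonsummable sequence of stepsizes bounded by 1/4.

## 1. Introduction

Variational inference (VI) approximates a posterior by the member of a tractable family that is closest to it in some divergence. The usual choice is the Kullback-Leibler divergence (KLD), for which natural gradient methods have recently been analyzed by Guilmeau, Hendrikx and Forbes (2026) and Lai and Chen (2026). An alternative, originating in score matching (Hyvärinen, 2005), is to compare gradients of log densities. Cai et al. (2024) introduced a score-based divergence (SD) of this kind, together with the batch and match (BaM) algorithm. They proved that BaM converges for Gaussian targets when the batchsize is infinite.

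Chen, Nott and Tan (2025), henceforth CNT, proposed taking gradient steps on a batch approximation of the SD, a method they call SDb. Their main convergence result, Theorem 4 in the revised version of their article, covers SDb with natural gradients in the same setting. Its proof adapts the one for BaM, and we know of no other. The difficulty is that the updates are coupled. The error in the mean inflates the precision, and a large precision slows the mean down.

### 1.1 Batch approximated score-based divergence

Let the target be $p(\theta|y)$ with $\theta\in\mathbb R^d$. Let $q_t=\mathrm N(\mu_t,\Sigma_t)$ be the approximation at iteration $t$, and write $\lambda_t=(\mu_t,\Sigma_t)$. Draw $\theta_1,\dots,\theta_B$ independently from $q_t$ and set $g_i=\nabla_\theta\log p(\theta_i|y)$. The batch approximated SD at $\lambda=(\mu,\Sigma)$ is

$$
\hat S_{q_t}(\lambda)=\frac1B\sum_{i=1}^B\left\{g_i^\top\Sigma g_i+2g_i^\top(\theta_i-\mu)+(\theta_i-\mu)^\top\Sigma^{-1}(\theta_i-\mu)\right\}.
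$$

The natural gradient updates with stepsize $\rho$ are

$$
\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+2\rho\,\nabla_\Sigma\hat S_{q_t}(\lambda_t),\qquad
\mu_{t+1}=\mu_t-\rho\,\Sigma_{t+1}\nabla_\mu\hat S_{q_t}(\lambda_t),
\tag{1}
$$

where the samples are held fixed when differentiating. As in CNT, *infinite batchsize* means that each gradient in (1) is replaced by its almost sure limit as $B\to\infty$.

We make two contributions. First, Section 2 gives a short, self-contained proof of the theorem of CNT and compares it with earlier arguments. Second, Section 3 uses the same reasoning to weaken the condition on the stepsize. Section 4 concludes.

## 2. Convergence for Gaussian target

Suppose the target is $\mathrm N(\nu,\Lambda^{-1})$. Following Cai et al. (2024) and CNT, we work with the normalized quantities

$$
\epsilon_t=\Lambda^{1/2}(\mu_t-\nu),\qquad J_t=\Lambda^{-1/2}\Sigma_t^{-1}\Lambda^{-1/2},\qquad \Delta_t=J_t-I.
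$$

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. For symmetric matrices, $X\succeq Y$ and $X\succ Y$ mean that $X-Y$ is positive semidefinite and positive definite respectively. Lemma 1 rederives the recursion from which CNT also start.

**Lemma 1.** *Let $a=2\rho$. With infinite batchsize, the updates (1) become*

$$
J_{t+1}=(1-a)J_t+aJ_t^{-1}+a\,\epsilon_t\epsilon_t^\top,
\tag{2}
$$

$$
\epsilon_{t+1}=(I-aJ_{t+1}^{-1})\,\epsilon_t.
\tag{3}
$$

*Proof.* We have $g_i=-\Lambda(\theta_i-\nu)$. Let $s_i=\Sigma_t^{-1}(\theta_i-\mu_t)\sim\mathrm N(0,\Sigma_t^{-1})$. By the strong law of large numbers,

$$
\begin{aligned}
\nabla_\Sigma\hat S_{q_t}(\lambda_t)&=\frac1B\sum_{i=1}^B(g_ig_i^\top-s_is_i^\top)\;\to\;\Lambda\{\Sigma_t+(\mu_t-\nu)(\mu_t-\nu)^\top\}\Lambda-\Sigma_t^{-1},\\
\nabla_\mu\hat S_{q_t}(\lambda_t)&=-\frac2B\sum_{i=1}^B(g_i+s_i)\;\to\;2\Lambda(\mu_t-\nu).
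\end{aligned}
$$

These limits equal $\Lambda^{1/2}(J_t^{-1}+\epsilon_t\epsilon_t^\top-J_t)\Lambda^{1/2}$ and $2\Lambda^{1/2}\epsilon_t$. Substituting them in (1) gives (2) and (3). ∎

The next result is Theorem 4 of CNT, with the endpoint $\rho=1/4$ added. Their statement writes the target as $\mathrm N(\mu,\Lambda)$, but their error definitions and proof are for $\mathrm N(\nu,\Lambda^{-1})$, as here.

**Theorem 1.** *Let the target be $\mathrm N(\nu,\Lambda^{-1})$ and let $0<\rho\le1/4$. For any $\mu_0\in\mathbb R^d$ and $\Sigma_0\succ0$, the updates (1) with infinite batchsize keep $\Sigma_t$ positive definite, and $\|\epsilon_t\|\to0$ and $\|\Delta_t\|\to0$ as $t\to\infty$.*

*Proof.* Suppose $J_t\succ0$. Since $1-a\ge a$, and $x+1/x\ge2$ for $x>0$, equation (2) gives $J_{t+1}\succeq a(J_t+J_t^{-1})\succeq2aI$. By induction, every $J_t$ is positive definite and

$$
0\prec aJ_t^{-1}\preceq\tfrac12I\qquad\text{for }t\ge1.
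\tag{4}
$$

In particular, $\|\epsilon_t\|$ is nonincreasing by (3).

Subtracting $I$ from (2) and using $J_t^{-1}-I=-J_t^{-1}\Delta_t$ gives the factorization

$$
\Delta_{t+1}=\{(1-a)I-aJ_t^{-1}\}\,\Delta_t+a\,\epsilon_t\epsilon_t^\top.
\tag{5}
$$

By (4), the symmetric matrix in braces lies between $0$ and $(1-a)I$ for $t\ge1$. Hence

$$
\|\Delta_{t+1}\|\le(1-a)\|\Delta_t\|+a\|\epsilon_t\|^2\qquad\text{for }t\ge1.
\tag{6}
$$

The right side is a weighted average, so $\|\Delta_t\|\le C=\max(\|\Delta_1\|,\|\epsilon_0\|^2)$ for all $t\ge1$. Thus $J_{t+1}^{-1}\succeq I/(1+C)$, and (3) and (4) yield

$$
\|\epsilon_{t+1}\|\le\Big(1-\frac a{1+C}\Big)\|\epsilon_t\|\qquad\text{for }t\ge0.
\tag{7}
$$

Therefore $\|\epsilon_t\|\to0$. By (6), the finite number $L=\limsup_t\|\Delta_t\|$ satisfies $L\le(1-a)L$, so $L=0$. ∎

The convergence is geometric. Let $\delta=1-a/(1+C)$, so that $1-a\le\delta<1$. Iterating (7) and (6) gives

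$$
\|\epsilon_t\|\le\delta^t\|\epsilon_0\|,\qquad
\|\Delta_{t+1}\|\le C\delta^t+aC\sum_{s=1}^t\delta^{t+s}\le C(2+C)\,\delta^t.
$$

Moreover, if $\epsilon_0\ne0$, then (3), (4) and $J_t\to I$ show that $\|\epsilon_{t+1}\|/\|\epsilon_t\|\to1-2\rho$, whatever the initialization.

### 2.1 Interpretation and related proofs

When $a=1/2$ and $\epsilon_t=0$, recursion (2) is Newton's iteration for the matrix sign function. In that case (5) reduces to the classical error identity $\Delta_{t+1}=\frac12J_t^{-1}\Delta_t^2$ (see Higham, 2008, Chapter 5). Our proof treats the precision update as a damped Newton iteration with a rank one perturbation, and uses the damped form of this identity.

The plan of proving one inequality for each error is due to Cai et al. (2024). CNT also obtain a lower bound on $J_t$, inequality (6), and a version of (7) with a somewhat sharper constant. The simplification lies in how the two inequalities are reached.

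CNT (Section S6 of their supplement) construct matrices $K_{t+1}\preceq J_{t+1}\preceq H_{t+1}$ that share the eigenvectors of $J_t$. They study the two scalar maps that generate the eigenvalues of $K_{t+1}$ and $H_{t+1}$, and show that these maps preserve order on the relevant range. They then compare the three spectra term by term, and bound $J_t$ from above through a fixed point of one of the maps. This takes three lemmas with nine parts in total.

Two observations make those steps unnecessary. First, (5) is exact, and taking norms in it does not require $\epsilon_t\epsilon_t^\top$ to commute with $J_t$. No enclosing matrices are therefore needed. Second, (6) is available before the mean is known to converge, and it already bounds $J_t$ from above. Using (6) twice, once for boundedness and once for convergence, removes the separate analysis of the largest eigenvalue.

## 3. Convergence for larger and varying stepsizes

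The proof of Theorem 1 needs only a bound on the norm of the matrix in braces in (5). Allowing this matrix to have negative eigenvalues gives two extensions.

**Theorem 2.** *The conclusions of Theorem 1 also hold if*

*(i) the stepsize is a constant $\rho\in(1/4,2/5]$, or*

*(ii) iteration $t$ uses a stepsize $\rho_t\in(0,1/4]$, where $\sum_t\rho_t=\infty$.*

*Proof.* For (i), we have $1/2<a\le4/5$, so $1-a\ge a/4$. As $x/4+1/x\ge1$ for $x>0$, induction in (2) gives

$$
J_{t+1}\succeq a(J_t/4+J_t^{-1})\succeq aI.
$$

Thus $0\prec aJ_t^{-1}\preceq I$ for $t\ge1$, and $\|\epsilon_t\|$ is nonincreasing. The matrix in braces in (5) lies between $-aI$ and $(1-a)I$, so

$$
\|\Delta_{t+1}\|\le a\|\Delta_t\|+a\|\epsilon_t\|^2\qquad\text{for }t\ge1.
$$

Hence $\|\Delta_t\|\le C=\max(\|\Delta_1\|,4\|\epsilon_0\|^2)$ for $t\ge1$. Then (7) holds with this $C$, and $\|\epsilon_t\|\to0$. Finally, $L=\limsup_t\|\Delta_t\|$ satisfies $L\le aL$, so $L=0$.

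For (ii), equations (2), (3) and (5) hold with $a_t=2\rho_t$ in place of $a$. If $J_t\succ0$, then

$$
J_{t+1}\succeq(1-2a_t)J_t+a_t(J_t+J_t^{-1})\succeq(1-2a_t)J_t+2a_tI.
$$

Since $0<2a_t\le1$ for all $t$, induction gives $J_t\succeq2a_sI$ whenever $t>s$. Fix $s$ such that $2a_s\ge\sup_ta_t$, and consider $t>s$. Both $a_tJ_t^{-1}$ and $a_tJ_{t+1}^{-1}$ then lie between $0$ and $I$. So $\|\epsilon_t\|$ is nonincreasing, and the matrix in braces in (5) has norm at most $\max(a_t,1-a_t)=1-a_t$.

It follows as before that (6) and (7) hold for $t>s$, with $a_t$ in place of $a$ and $C=\max(\|\Delta_{s+1}\|,\|\epsilon_{s+1}\|^2)$. As $\sum_ta_t=\infty$, (7) gives $\|\epsilon_t\|\to0$. For any $\eta>0$ and all large $t$, we have $\|\epsilon_t\|^2\le\eta$, and (6) gives

$$
\|\Delta_{t+1}\|-\eta\le(1-a_t)(\|\Delta_t\|-\eta).
$$

Since $\prod_t(1-a_t)=0$, we obtain $\limsup_t\|\Delta_t\|\le\eta$. Letting $\eta\to0$ completes the proof. ∎

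Some upper limit on the stepsize is necessary. Take $\epsilon_0=0$ and $J_0=xI$. If $\rho=1/2$, then $J_t$ alternates between $xI$ and $x^{-1}I$. If $\rho>1/2$, then $J_1$ is negative definite for large $x$.

## 4. Conclusion

For a Gaussian target and infinite batchsize, convergence of natural gradient SDb follows from the inequality $x+1/x\ge2$ and the factorization (5). This recovers the theorem of CNT in every dimension and from every initialization, and extends it to larger and varying stepsizes. We have not treated constant stepsizes in $(2/5,1/2)$. The questions raised by CNT about finite batches and non-Gaussian targets also lie outside the present argument.
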